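# SHARP ERROR BOUNDS FOR VARIATIONAL REGULARIZATION OF FINITELY SMOOTHING INVERSE PROBLEMS WITH A QUADRATURE RULE IN THE DATA TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hohage and Werner have analyzed regularization from $n$ point samples in dimension $d$ with a fidelity term in which a quadrature rule replaces the inner product with the data. We determine how far their error bound can be improved. We consider possibly nonlinear operators that are $a$-times smoothing in a two-sided sense, $a>d/2$, and satisfy a local range condition, and solutions of smoothness $0<t<a$. For the quadratic penalty, no quadrature rule and no parameter choice gives a worst-case error of smaller order than $n^{-at/(d(2a+t))}$, even for exact data. This order is attained, and its exponent is less than half of the minimax exponent $t/d$. In the worst case over the rules admitted by Hohage and Werner, their rate is optimal among all methods that access the data and the rule only through the fidelity term. Its noise term improves for nonnegative weights. Under a stronger range condition, we find the order of the worst-case error of the quadratically penalized estimator for every rule and every parameter, with bounded and Gaussian noise. In that setting, a nonnegative composite product rule of order $p$ on the cube gives the minimax rate at a fixed Gaussian noise level if and only if $d\le 2p$.

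**Key words.** inverse problem, variational regularization, lower bounds, quadrature, sampled data, random noise

**AMS subject classifications.** 65J20, 65D32, 62G20

## 1. Introduction

Let $\mathbb M$ be a bounded Lipschitz domain in $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathcal X$ be a Hilbert space and $F:D(F)\subset\mathcal X\to L^2(\mathbb M)$ an operator whose values are continuous functions. We wish to recover $u^\dagger\in D(F)$ from samples
$$g_i^{\rm obs}=g^\dagger(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad g^\dagger:=F(u^\dagger).\tag{1.1}$$
Given a quadrature rule $Qg=\sum_i w_ig(x_i)$ for the integral $Ig=\int_{\mathbb M}g\,dx$, Hohage and Werner [9, Section 5] use the data fidelity term
$$\mathcal S(g):=\tfrac12\|g\|_{L^2}^2-\langle\nu,g\rangle,\qquad \langle\nu,g\rangle:=\sum_{i=1}^n w_i\,g_i^{\rm obs}\,g(x_i).\tag{1.2}$$
With the quadratic penalty, this leads to the estimator
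$$\hat u_\alpha\in\operatorname*{argmin}_{u\in D(F)}J_\alpha(u),\qquad J_\alpha(u):=\mathcal S(F(u))+\frac\alpha2\|u\|_{\mathcal X}^2.\tag{1.3}$$

Suppose that $F$ is $a$-times smoothing, that $u^\dagger$ has smoothness $t$, and that $|\varepsilon_i|\le\delta$. Suppose further that $\sum_i|w_i|$ is bounded and that $Q$ has error $O(n^{-\kappa})$ on the unit ball of $H^s(\mathbb M)$. Optimizing $\alpha$ in the bound of [9, Corollary 5.2] then gives
$$\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\lesssim n^{-\frac{\kappa t}{a+s+t}}+\delta^{\frac{t}{a+t+d/2}}.\tag{1.4}$$
Both terms are larger than those in the familiar rate $n^{-t/d}+\delta^{t/(a+t)}$. The loss could come from the analysis, from a poor rule, or from the functional (1.2) itself. In addition, random errors $\varepsilon_i$ are left for future work in [9, Remark 5.3].

We settle these questions for $a>d/2$ and $0<t<a$. Our assumptions are three smoothing inequalities taken from [9] and, in addition, a condition on the range of $F$. No differentiability of $F$ is needed. The results can be summarized as follows.

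(I) *Arbitrary rules.* Let the nodes and the real weights be arbitrary but independent of the data, and let $\alpha$ be chosen in any way, even with knowledge of $u^\dagger$. Then the worst-case error of (1.3) for exact data is at least of order
$$n^{-\frac td\cdot\frac{a}{2a+t}},$$
and this order is attained (Theorem 4.1 and Corollary 4.3). To reach the accuracy that an optimal method obtains from $n$ exact samples, (1.3) therefore needs about $n^{2+t/a}$ samples.

(II) *Arbitrary penalties.* In the worst case over the rules admitted above, both terms in (1.4) are optimal among all methods that access the data and the rule only through $\mathcal S$. For nonnegative weights the first term remains optimal, and the second is replaced by $\delta^{t/(a+t)}$ (Theorem 4.4).

(III) *A given rule.* Under a stronger range condition, we determine the worst-case error of (1.3) up to constants for every $Q$ and $\alpha$, with bounded and Gaussian noise (Theorem 3.5). As an application, at a fixed Gaussian noise level the midpoint rule on the cube gives the minimax rate exactly in dimensions $d\le4$ (Corollary 5.2).

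The main difficulty in (I) and (III) is that the weights may be tuned to compensate for the bias of a given solution. We therefore consider two solutions at once and perturb their minimizers so that the quadrature terms cancel exactly (Theorem 3.4).

We now turn to earlier work. Regularization with discrete noisy data has a long history. For linear problems see Groetsch and Vogel [7], Lukas [11], Krebs, Louis, and Wendland [10], and Griebel and Jahn [6]; for nonlinear problems with random design see [14]. The usual approach is to discretize the whole residual. By contrast, for linear $F$ the estimator (1.3) combines the exact operator $F^*F$ with an empirical version of $F^*g^\dagger$, as is common in statistical inverse problems [4]. The same structure underlies Sloan's hyperinterpolation [16], for which An and Wu [1] prove upper bounds without exactness of the rule.

The converse results in [8, 13] concern linear problems with continuous data. For convolution operators and uniform grids, the mechanism behind (I) is aliasing, which is well known in quasi-interpolation with kernels that violate the Strang–Fix conditions [12]. We are not aware of earlier lower bounds for (1.3) that hold for all rules and exceed the minimax rate. Our upper bounds start from the variational argument of [9], and Theorem 4.1 uses Bakhvalov's functions vanishing at all nodes [2].

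Section 2 contains the assumptions and some tools, and Section 3 the general upper and lower bounds. Section 4 proves (I) and (II), and Section 5 treats composite rules. We conclude in Section 6. Two lemmas on Sobolev spaces are proved in the appendix.

## 2. Assumptions and preparations

Throughout, $a>d/2$ and $0<t<a$, and $k\ge2a$ is a fixed integer. All spaces are real. For $r\ge0$ we write $H^r=H^r(\mathbb M)$, and $H^{-r}$ is its dual, with the pairing $\langle\cdot,\cdot\rangle$ extending the $L^2$ inner product.

We use the following standard facts [15, 17]. The spaces $H^r$, $r\ge0$, form an interpolation scale and have a common extension operator. For $r>d/2$, the space $H^r$ is an algebra, embeds into a Hölder space, and is invariant under composition with smooth functions.

The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\mathbb M$, $F$, and the quantities fixed in the assumptions. They do not depend on $n$, $Q$, $\alpha$, $u^\dagger$, the noise, or the scale $N$ used below. By $N_0$ we denote a sufficiently large constant.

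### 2.1. Smoothing and range conditions

Let $\Lambda\ge\mathrm{id}$ be self-adjoint in $\mathcal X$, and let $\mathcal X_r$ be the Hilbert scale with norms $\|\Lambda^ru\|_{\mathcal X}$. For fixed $\rho>0$, the solutions range over
$$K:=\{u:\|u\|_{\mathcal X_t}\le\rho\}.$$

**ASSUMPTION A.** *We have $K\subset D(F)$ and $F(D(F))\subset H^a$. There is $L\ge1$ such that, for all $u,v\in D(F)$,*
$$L^{-1}\|u-v\|_{\mathcal X}\le\|F(u)-F(v)\|_{H^a}\le L\|u-v\|_{\mathcal X},\qquad \|u-v\|_{\mathcal X_{-a}}\le L\|F(u)-F(v)\|_{L^2}.$$

These are conditions (4.19), (4.3), and (2.5) of [9], written for a Hilbert scale. As in [9], we take the existence of global minimizers for granted. For random data they are to be selected measurably.

For $u^\dagger\in K$ and $e\in\mathcal X$, interpolation gives $|(u^\dagger,e)_{\mathcal X}|\le\rho\|e\|_{\mathcal X}^{1-t/a}\|e\|_{\mathcal X_{-a}}^{t/a}$. Hence, for all $u,v\in D(F)$ and $\alpha>0$,
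$$|(u^\dagger,u-v)_{\mathcal X}|\lesssim\alpha^{\frac t{2a}}\Big(\|u-v\|_{\mathcal X}+\alpha^{-1/2}\|F(u)-F(v)\|_{L^2}\Big).\tag{2.1}$$

For lower bounds, the range of $F$ must contain enough functions.

**ASSUMPTION B1.** *There are $u_0\in K\cap\mathcal X_a$, a closed axis-parallel cube $B\subset\mathbb M$, and $r_0\in(0,1]$ such that $g_0:=F(u_0)$ has no zero in $B$ and the following hold.*

*(i) If $h\in C_0^\infty(B)$ and $\|h\|_{H^{a+t}}\le r_0$, then $g_0+h\in F(K)$.*

*(ii) If $u\in D(F)$, $\operatorname{dist}_{\mathcal X}(u,K)\le r_0$, $\|\psi\|_{H^a}\le r_0$, and $\operatorname{supp}\psi\subset B$, then $F(u)+\psi\in F(D(F))$.*

**ASSUMPTION B2.** *Assumption B1 holds, $g_0$ has no zero in $\overline{\mathbb M}$, and (ii) holds without the condition on $\operatorname{supp}\psi$.*

Under Assumption B1 we fix $q\in H^a$ with $qg_0=1$ on $B$, obtained by composing $g_0$ with a smooth function. Under Assumption B2 we take $q=1/g_0$.

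**EXAMPLE 2.1.** (a) Let $\mathbb M=\mathbb T^d$ and $\mathcal X_r=H^r$. Let $F$ be a linear isomorphism $H^r\to H^{r+a}$ for all $|r|\le a$, for instance $F=(1-\Delta)^{-a/2}$. Then Assumptions A and B2 hold, with $u_0$ a small multiple of $F^{-1}1$.

(b) For numerical differentiation on a Lipschitz domain, let $a\in\mathbb N$ and let $\mathcal X=H^a$ carry the usual inner product. Let $F$ be the embedding into $L^2$ and $\Lambda=(F^*F)^{-1/(2a)}$. Then $\|u\|_{\mathcal X_{-a}}=\|u\|_{L^2}$, and constants belong to $\mathcal X_a$. Multiplication by a cutoff function in $C_0^\infty(\mathbb M)$ is bounded from $H^a$ to $\mathcal X_0$ and, by partial integration, from $H^{2a}$ to $\mathcal X_a$. By interpolation it is bounded from $H^{a+t}$ to $\mathcal X_t$. So Assumptions A and B2 hold, with $u_0$ a small positive constant.

(c) Let $d\le3$, $a=2$, $\mathbb M=\mathbb T^d$, and $\mathcal X_r=H^r$. Let $D(F)$ be a closed $L^2$-ball around $0$ of small radius $R$, let $\rho<R$, and let $F(u)=g$ solve
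$$-\Delta g+(1+u)g=1.$$
Then $\|g-1\|_{H^2}\lesssim R$. The identity $(u-v)F(v)=(\Delta-1-u)(F(u)-F(v))$ gives Assumption A; for the last inequality, test it with $\varphi/F(v)$, $\varphi\in\mathcal X_2$. The formula $u=(1+\Delta g)/g-1$ gives Assumption B2 with $u_0=0$. On a smooth domain with boundary condition $g=1$ and the scale generated by the Dirichlet Laplacian, the same argument gives Assumptions A and B1.

### 2.2. Norms for the data error

For $\alpha>0$ put $N_\alpha:=\alpha^{-1/(2a)}$. We use two Hilbert norms on $H^a$,
$$[\psi]_\alpha^2:=\alpha\|\psi\|_{L^2}^2+\alpha^2\|\psi\|_{H^a}^2,\qquad \|\psi\|_\alpha^2:=\|\psi\|_{H^{-a}}^2+\alpha^2\|\psi\|_{H^a}^2,$$
and denote the dual norms on $H^{-a}$ by $[\,\cdot\,]_\alpha^*$ and $\|\cdot\|_\alpha^*$. The inequality $\|\psi\|_{L^2}^2\le\|\psi\|_{H^{-a}}\|\psi\|_{H^a}$ and interpolation give
$$[\psi]_\alpha\lesssim\|\psi\|_\alpha,\qquad \|\xi\|_\alpha^*\lesssim[\xi]_\alpha^*,\qquad \|\psi\|_{H^r}\lesssim N_\alpha^{a+r}[\psi]_\alpha\quad(0\le r\le a).\tag{2.2}$$
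Multiplication by $g\in H^a$ is bounded on $H^a$, $L^2$, and $H^{-a}$. Its operator norm with respect to each of the four norms just defined is therefore $\lesssim\|g\|_{H^a}$.

A *rule* is a functional $Q=\sum_iw_i\,\mathrm{ev}_{x_i}$, where the weights are real, the nodes $x_i\in\overline{\mathbb M}$ are distinct, and $\mathrm{ev}_x$ is evaluation at $x$. In the model (1.1),
$$\nu-g^\dagger=g^\dagger(Q-I)+\eta,\qquad \eta:=\sum_iw_i\varepsilon_i\,\mathrm{ev}_{x_i}.\tag{2.3}$$
For $d/2<s\le a$ let $E_s(Q):=\|Q-I\|_{H^{-s}}$. By (2.2),
$$[Q-I]_\alpha^*\lesssim N_\alpha^{a+s}E_s(Q).\tag{2.4}$$
Let $\mathcal T_N$ be the set of half-open cubes of the grid $\lceil N\rceil^{-1}\mathbb Z^d$ that meet $\overline{\mathbb M}$, taken modulo $\mathbb Z^d$ on the torus. We measure the weights by their Euclidean norm $|w|$ and by
$$\omega_N(Q):=\Big(\sum_{T\in\mathcal T_N}\mu_T^2\Big)^{1/2},\qquad \mu_T:=\sum_{x_i\in T}|w_i|.$$

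### 2.3. Oscillating perturbations

**LEMMA 2.2.** *Let $N\ge N_0$. Let $\theta_j$ be finitely many smooth functions, supported in balls of radius $\asymp1/N$ with bounded overlap, such that $|\partial^\gamma\theta_j|\lesssim N^{|\gamma|}$ for $|\gamma|\le k$. Then*
$$\Big\|\sum_jc_j\theta_j\Big\|_{H^r}\lesssim N^{r-d/2}|c|\qquad\text{for }0\le r\le k.$$
*If $\int_{\mathbb M}\theta_jP\,dx=0$ for all $j$ and all polynomials $P$ of degree less than $k$, this bound holds for $|r|\le k$.*

*Proof.* The cases $r=0$ and $r=k$ are immediate. For $r=-k$, extend $f\in H^k$ and subtract a polynomial on the ball $B_j$ supporting $\theta_j$. The Bramble–Hilbert lemma gives $|\langle\theta_j,f\rangle|\lesssim N^{-k-d/2}|f|_{H^k(B_j)}$, and we sum by the Cauchy–Schwarz inequality. The remaining cases follow by interpolation. ∎

Let Assumptions A and B1 hold. Fix a nonzero $\theta\in C_0^\infty((0,1)^d)$ orthogonal to all polynomials of degree less than $k$, and let $\theta_T$ be its translate and dilate to $T\in\mathcal T_N$. A *perturbation of scale $N\ge N_0$* is a function
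$$h=c_0\,j^{-1/2}N^{d/2-a-t}\sum\pm\theta_T,\tag{2.5}$$
where the sum extends over $j\ge1$ distinct cubes $T\subset B$. By Lemma 2.2,
$$\|h\|_{H^r}\lesssim N^{r-a-t}\quad(-a\le r\le a+t),\qquad \|h\|_{H^a}\ge\frac{\|h\|_{L^2}^2}{\|h\|_{H^{-a}}}\gtrsim N^{-t}.\tag{2.6}$$
We fix $c_0>0$ so small that always $\|h\|_{H^{a+t}}\le r_0$. Then
$$g_0+h=F(u)\quad\text{for some }u\in K\text{ with }\|u-u_0\|_{\mathcal X}\asymp N^{-t}.\tag{2.7}$$
For each $N$ we fix one perturbation with $j=1$ and call it $h_N$.

## 3. Error bounds

In the first three statements, $\nu$ in (1.2) may be any element of $H^{-a}$. We start with a variant of the estimate in [9, Theorem 3.1].

**LEMMA 3.1.** *Under Assumption A, for all $u^\dagger\in K$, $\tilde u\in D(F)$, and $\alpha>0$,*
$$\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\lesssim\alpha^{\frac t{2a}}+[\nu-F(\tilde u)]_\alpha^*+\|\tilde u-u^\dagger\|_{\mathcal X}.$$

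*Proof.* Put $e=\hat u_\alpha-\tilde u$, $r=F(\hat u_\alpha)-F(\tilde u)$, and $V=\|e\|_{\mathcal X}+\alpha^{-1/2}\|r\|_{L^2}$. The inequality $J_\alpha(\hat u_\alpha)\le J_\alpha(\tilde u)$ reads
$$\tfrac12\|r\|_{L^2}^2+\tfrac\alpha2\|e\|_{\mathcal X}^2\le\langle\nu-F(\tilde u),r\rangle-\alpha(\tilde u,e)_{\mathcal X}.\tag{3.1}$$
The left-hand side is at least $\alpha V^2/4$. Assumption A gives $[r]_\alpha\lesssim\alpha V$, and (2.1) gives $|(\tilde u,e)_{\mathcal X}|\lesssim(\|\tilde u-u^\dagger\|_{\mathcal X}+\alpha^{t/(2a)})V$. This bounds $V$, and the triangle inequality completes the proof. ∎

The next lemma replaces the normal equation.

**LEMMA 3.2.** *Let Assumption A hold, and let $u^\dagger\in K$, $\alpha>0$, and $\psi\in H^a$. If $F(\hat u_\alpha)+\lambda\psi\in F(D(F))$ for all small $|\lambda|$, then*
$$|\langle\nu-F(\hat u_\alpha),\psi\rangle|\lesssim\big(\|\hat u_\alpha-u^\dagger\|_{\mathcal X}+\alpha^{\frac t{2a}}\big)[\psi]_\alpha.$$

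*Proof.* Let $F(v)=F(\hat u_\alpha)+\lambda\psi$. Then $\|v-\hat u_\alpha\|_{\mathcal X}\le L|\lambda|\|\psi\|_{H^a}$, and
$$0\le J_\alpha(v)-J_\alpha(\hat u_\alpha)=\lambda\langle F(\hat u_\alpha)-\nu,\psi\rangle+\alpha(\hat u_\alpha,v-\hat u_\alpha)_{\mathcal X}+O(\lambda^2).$$
Write $\hat u_\alpha=(\hat u_\alpha-u^\dagger)+u^\dagger$ in the first argument of the inner product. By (2.1), the middle term has modulus $\lesssim|\lambda|(\|\hat u_\alpha-u^\dagger\|_{\mathcal X}+\alpha^{t/(2a)})[\psi]_\alpha$. Now divide by $|\lambda|$ and let $\lambda\to0$ from both sides. ∎

Together, the two lemmas identify the norm in which the estimator responds to data errors.

**THEOREM 3.3.** *Under Assumptions A and B2, for all $u^\dagger\in K$, $\nu\in H^{-a}$, and $\alpha\in(0,1]$,*
$$\min\{1,\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\}+\alpha^{\frac t{2a}}\asymp\min\{1,\|\nu-g^\dagger\|_\alpha^*\}+\alpha^{\frac t{2a}}.$$

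*Proof.* Let $\xi=\nu-g^\dagger$. For "$\lesssim$" we may assume $\|\xi\|_\alpha^*\le r_0$. By the Riesz theorem there is $\varphi\in H^a$ with $\|\varphi\|_\alpha=\|\xi\|_\alpha^*$ and
$$\langle\xi,\psi\rangle=(\varphi,\psi)_{H^{-a}}+\alpha^2(\varphi,\psi)_{H^a}\qquad\text{for all }\psi\in H^a.$$
Thus $\xi=f+\zeta$, where $\|f\|_{H^a}=\|\varphi\|_{H^{-a}}\le\|\xi\|_\alpha^*$ and $[\zeta]_\alpha^*\le\alpha\|\varphi\|_{H^a}\le\|\xi\|_\alpha^*$. By Assumption B2 there is $\tilde u$ with $F(\tilde u)=g^\dagger+f$. It satisfies $\|\tilde u-u^\dagger\|_{\mathcal X}\le L\|\xi\|_\alpha^*$, and Lemma 3.1 gives the claim.

For "$\gtrsim$" we may assume $\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\le r_0$. Then Lemma 3.2 applies to every $\psi\in H^a$. Moreover,
$$|\langle F(\hat u_\alpha)-g^\dagger,\psi\rangle|\le L\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\|\psi\|_{H^{-a}}.$$
Adding the two estimates and using (2.2) gives $\|\xi\|_\alpha^*\lesssim\|\hat u_\alpha-u^\dagger\|_{\mathcal X}+\alpha^{t/(2a)}$. ∎

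Theorem 3.3 leaves open whether the quadrature error can cancel the bias. The following theorem shows that no rule achieves this for two suitably chosen solutions at the same time.

**THEOREM 3.4.** *Let Assumptions A and B1 hold. For $N\ge N_0$ let $u_\pm\in K$ satisfy $F(u_\pm)=g_\pm:=g_0\pm h_N$. There are constants $c_*,C_*>0$ with the following property. Let $Q$ be any rule, and let $\varepsilon$ be any noise vector with*
$$\langle\eta,qh_N^2\rangle\ge0,\tag{3.2}$$
*for instance $\varepsilon=0$. Let $\hat u_\pm$ be minimizers for the data $g_\pm(x_i)+\varepsilon_i$ and arbitrary parameters $\alpha_\pm>0$. Then*
$$\max_\pm\|\hat u_\pm-u_\pm\|_{\mathcal X}\le c_*N^{-t}\qquad\text{implies}\qquad\alpha_++\alpha_-\le C_*N^{-2a}.$$

*Proof.* Write $h=h_N$ and $r_\pm=F(\hat u_\pm)-g_\pm$, so that $\|r_\pm\|_{H^a}\le Lc_*N^{-t}$. Define
$$\psi_\pm:=g_\mp\,q\,h=h\mp qh^2.$$
The purpose of this choice is the identity
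$$g_+\psi_+=g_-\psi_-.\tag{3.3}$$
The functions $\psi_\pm$ are supported in $B$ and satisfy $\|\psi_\pm\|_{H^a}\lesssim N^{-t}$ and $\|\psi_\pm\|_{L^2}\lesssim N^{-a-t}$. For large $N_0$, Assumption B1(ii) therefore provides $v_\pm\in D(F)$ with
$$F(v_\pm)=F(\hat u_\pm)\mp\psi_\pm=g_0+r_\pm+qh^2.\tag{3.4}$$

Let $\mathcal S_\pm$ be the two fidelity terms, and put $d_\pm:=\mathcal S_\pm(F(v_\pm))-\mathcal S_\pm(F(\hat u_\pm))$. Expanding gives
$$d_\pm=\tfrac12\|\psi_\pm\|_{L^2}^2\mp\langle r_\pm,\psi_\pm\rangle\pm(Q-I)(g_\pm\psi_\pm)\pm\langle\eta,\psi_\pm\rangle.$$
In the sum $d_++d_-$ the quadrature terms cancel by (3.3), and the noise terms add up to $-2\langle\eta,qh^2\rangle\le0$. By (2.6),
$$|\langle r_\pm,\psi_\pm\rangle|\le\|r_\pm g_\mp q\|_{H^a}\|h\|_{H^{-a}}\lesssim N^{-2a-2t}.$$
Hence
$$d_++d_-\lesssim N^{-2a-2t}.\tag{3.5}$$

For the penalties we use
$$\|\hat u_\pm\|_{\mathcal X}^2-\|v_\pm\|_{\mathcal X}^2=\|\hat u_\pm-u_0\|_{\mathcal X}^2-\|v_\pm-u_0\|_{\mathcal X}^2+2(u_0,\hat u_\pm-v_\pm)_{\mathcal X}.$$
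By (2.7) there is $c_1>0$ with $\|u_\pm-u_0\|_{\mathcal X}\ge c_1N^{-t}$. Set $c_*=c_1/(8L^2)$. Assumption A and (3.4) give
$$\|\hat u_\pm-u_0\|_{\mathcal X}\ge\tfrac78c_1N^{-t},\qquad \|v_\pm-u_0\|_{\mathcal X}\le\tfrac18c_1N^{-t}+O(N^{-2t}),$$
$$|(u_0,\hat u_\pm-v_\pm)_{\mathcal X}|\le L\|u_0\|_{\mathcal X_a}\|\psi_\pm\|_{L^2}\lesssim N^{-a-t}.$$
Since $t<a$, it follows for large $N_0$ that $\|\hat u_\pm\|_{\mathcal X}^2-\|v_\pm\|_{\mathcal X}^2\ge\frac12c_1^2N^{-2t}$. Minimality of $\hat u_\pm$ now yields $\frac14c_1^2\alpha_\pm N^{-2t}\le d_\pm$. We add these two inequalities and use (3.5). ∎

From now on the noise has the form
$$\varepsilon_i=b_i+\sigma Z_i,\qquad |b_i|\le\delta,$$
with deterministic $b_i$, independent standard normal $Z_i$, and $\delta,\sigma\in[0,1]$. Since the range conditions are local, we truncate the loss and define the worst-case error by
$$\mathcal E(Q,\alpha):=\sup_{u^\dagger\in K}\ \sup_{|b_i|\le\delta}\ \mathbb E\big[\min\{1,\|\hat u_\alpha-u^\dagger\|_{\mathcal X}\}\big].\tag{3.6}$$

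**THEOREM 3.5.** *Let Assumption A hold, let $Q$ be any rule, let $\alpha\in(0,1]$, and put $N=N_\alpha$.*

*(a) For all $u^\dagger\in K$,*
$$\mathbb E\big[\|\hat u_\alpha-u^\dagger\|_{\mathcal X}^2\big]^{1/2}\lesssim N^{-t}+[Q-I]_\alpha^*+N^{a+d/2}\big(\delta\,\omega_N(Q)+\sigma|w|\big).$$
*Here it suffices that the $Z_i$ are centered and uncorrelated with variance at most $1$.*

*(b) If Assumption B2 holds as well, then*
$$\mathcal E(Q,\alpha)\asymp\min\Big\{1,\ N^{-t}+\|Q-I\|_\alpha^*+N^{a+d/2}\big(\delta\,\omega_N(Q)+\sigma|w|\big)\Big\},$$
*and $\mathcal E(Q,\alpha')\asymp1$ for all $\alpha'>1$.*

*Proof.* Since $[\,\cdot\,]_\alpha^*$ is a Hilbert norm, the random part of $\eta$ has mean square norm at most $\sigma^2\sum_iw_i^2([\mathrm{ev}_{x_i}]_\alpha^*)^2$. Lemma A.1 therefore gives
$$\mathbb E\big[([\eta]_\alpha^*)^2\big]^{1/2}\lesssim N^{a+d/2}\big(\delta\,\omega_N(Q)+\sigma|w|\big).\tag{3.7}$$
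The set $F(K)$ is bounded in $H^a$. Hence (a) follows from (2.3), (3.7), and Lemma 3.1 with $\tilde u=u^\dagger$. The upper bound in (b) follows in the same way from Theorem 3.3 and (2.2).

For the lower bound, first let $\alpha>0$ be arbitrary. We apply Theorem 3.4 with $b=0$, $\alpha_\pm=\alpha$, and the scale $N'=\max\{N_0,(C_*/\alpha)^{1/(2a)}\}$, for which $2\alpha>C_*(N')^{-2a}$. By symmetry, (3.2) holds with probability at least $1/2$. On this event one of the two errors exceeds $c_*(N')^{-t}$. Thus
$$\mathcal E(Q,\alpha)\gtrsim\min\{1,\alpha^{\frac t{2a}}\}.\tag{3.8}$$
This settles all cases with $N_\alpha\le N_0$.

Now let $N\ge N_0$ and $u^\dagger=u_0$. Choose $b_i=\pm\delta e_i$, with $e_i$ from Lemma A.1 and a common sign. Then $\nu-g^\dagger=y+G$, where
$$y=g_0(Q-I)\pm\delta\sum_ie_iw_i\,\mathrm{ev}_{x_i},\qquad G=\sigma\sum_iw_iZ_i\,\mathrm{ev}_{x_i}.$$
In any normed space, $\max_\pm\|y_1\pm y_2\|\ge\max\{\|y_1\|,\|y_2\|\}$. As $1/g_0\in H^a$, the sign can therefore be chosen so that
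$$\|y\|_\alpha^*\gtrsim\|Q-I\|_\alpha^*+\delta N^{a+d/2}\omega_N(Q).$$
The same inequality and the symmetry of $G$ give
$$\mathbb E\min\{1,\|y+G\|_\alpha^*\}\ge\tfrac12\,\mathbb E\min\big\{1,\max\{\|y\|_\alpha^*,\|G\|_\alpha^*\}\big\}.$$
By Lemma A.1, the variable $Y=(\|G\|_\alpha^*)^2$ has mean $\asymp\sigma^2|w|^2N^{2a+d}$. Since $G$ is Gaussian, $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality then gives $Y\ge\frac12\mathbb EY$ with probability at least $1/12$.

By Theorem 3.3, the asserted lower bound thus holds for $\mathcal E(Q,\alpha)+N^{-t}$. By (3.8) it holds for $\mathcal E(Q,\alpha)$. ∎

Part (a) covers the random noise model of [9, Remark 5.3] for the quadratic penalty. No chaining argument is needed.

## 4. Limits for arbitrary rules and arbitrary penalties

### 4.1. The best quadrature rule

**THEOREM 4.1.** *Let Assumptions A and B1 hold. There is $c>0$ such that for each $n\ge1$ there are $u_+,u_-\in K$ with the following property. For every rule with at most $n$ nodes and all $\alpha_\pm>0$, the minimizers $\hat u_\pm$ for the exact data $F(u_\pm)(x_i)$ and the parameters $\alpha_\pm$ satisfy*
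$$\max_\pm\|\hat u_\pm-u_\pm\|_{\mathcal X}\ge c\,n^{-\frac{at}{d(2a+t)}}.$$
*If the same symmetrically distributed noise vector is added to both data sets, this holds with probability at least $1/2$.*

*Proof.* Let $N=\Gamma n^{a/(d(2a+t))}$ with a large constant $\Gamma$, and take $u_\pm$ from Theorem 3.4. Suppose that (3.2) holds and that both errors are at most $c_*N^{-t}$. Then $\alpha_+\le C_*N^{-2a}$.

Divide $B$ into $m^d\ge2n$ congruent cubes, with $m\asymp n^{1/d}$. At least half of them have no node in their interior. On each of these place a dilated copy of a fixed nonzero, nonnegative function in $C_0^\infty((0,1)^d)$. The sum $\psi\ge0$ vanishes at all nodes, so $\langle\nu,\psi\rangle=0$ whatever the data and the weights are. Moreover,
$$I\psi\asymp1,\qquad\|\psi\|_{L^2}\lesssim1,\qquad\|\psi\|_{H^a}\lesssim n^{a/d}.$$

On $B$, the function $g_0$ has constant sign and is bounded away from zero. Also $\|F(\hat u_+)-g_0\|_{L^\infty}\lesssim N^{-t}$. Hence $|\langle F(\hat u_+),\psi\rangle|\gtrsim1$ for large $\Gamma$. By Assumption B1(ii), Lemma 3.2 applies and gives
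$$1\lesssim N^{-t}[\psi]_{\alpha_+}\lesssim N^{-a-t}+N^{-2a-t}n^{a/d}\le\Gamma^{-a-t}+\Gamma^{-2a-t}.$$
The constants do not depend on $\Gamma$, so this is a contradiction for large $\Gamma$. Finally, (3.2) holds for exact data, and it holds with probability at least $1/2$ for symmetric noise. ∎

The two solutions do not depend on the rule. The bound therefore also holds in expectation for random rules chosen independently of the data.

For comparison we record the minimax rate. It has the classical form (cf. [10, 11, 18]), and we include the standard arguments in order to cover our assumptions. Put
$$R_n(\delta,\sigma):=\delta^{\frac t{a+t}}+\Big(\frac{\sigma^2}n\Big)^{\frac t{2a+2t+d}}.$$

**PROPOSITION 4.2.** *Under Assumptions A and B1, the infimum of the worst-case error (3.6) over all sets of at most $n$ nodes and all estimators is $\asymp n^{-t/d}+R_n(\delta,\sigma)$.*

*Proof.* Let $\Gamma$ be a large constant. For $N=\Gamma n^{1/d}$, there is a perturbation (2.5) with $j=1$ that vanishes at all nodes. For $N=\Gamma\delta^{-1/(a+t)}$, a perturbation using all $j\asymp N^d$ cubes in $B$ is bounded by $\delta$. In both cases two solutions at distance $\asymp N^{-t}$ can produce the same data distribution. This gives the first two terms of the lower bound.

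For $N=\Gamma(n/\sigma^2)^{1/(2a+2t+d)}$, again use all $j\asymp N^d$ cubes. There are at least $2^{j/8}$ sign patterns with mutual Hamming distances at least $j/8$ [18, Lemma 2.9]. As in (2.6), the corresponding solutions have mutual distances $\gtrsim N^{-t}$. The Kullback–Leibler divergences of the data are $\lesssim n\sigma^{-2}N^{-2a-2t}$, which is a small multiple of $j$. Fano's inequality gives the third term.

For the upper bound we may assume that $n$ is large. Take the rule $Q_m$ of Lemma A.2, with at most $n$ nodes and $m\asymp n^{1/d}$, and minimize the fully discrete functional
$$\frac12\sum_iw_i\big(F(u)(x_i)-g_i^{\rm obs}\big)^2+\frac\alpha2\|u\|_{\mathcal X}^2.\tag{4.1}$$
Comparison with $u^\dagger$ gives (3.1) for $\tilde u=u^\dagger$, with $Q_m(r^2)$ in place of $\|r\|_{L^2}^2$ and $\eta$ in place of $\nu-F(\tilde u)$. If $1\le N:=N_\alpha\le m$, then (A.2) gives $\|r\|_{L^2}^2\lesssim Q_m(r^2)+\alpha\|e\|_{\mathcal X}^2$. So the proof of Lemma 3.1 carries over. By (3.7) and (A.3), the error is
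$$\lesssim N^{-t}+\delta N^a+\sigma n^{-1/2}N^{a+d/2}.\tag{4.2}$$
Choose $N=\min\{m,\ \delta^{-1/(a+t)},\ (n/\sigma^2)^{1/(2a+2t+d)}\}$. ∎

**COROLLARY 4.3.** *Under Assumptions A and B1, with $Q$ ranging over all rules with at most $n$ nodes,*
$$\inf_Q\ \inf_{\alpha>0}\ \mathcal E(Q,\alpha)\asymp n^{-\frac{at}{d(2a+t)}}+R_n(\delta,\sigma).$$

*Proof.* The lower bound follows from Theorem 4.1 and Proposition 4.2. For the rule $Q_m$ used above and $1\le N\le m$, Theorem 3.5(a), (2.4), and Lemma A.2 give the bound (4.2) with the additional term $N^{2a}m^{-a}$. Replace $m$ by $m^{a/(2a+t)}$ in the choice of $N$. ∎

Thus, as $n\to\infty$, the estimator (1.3) attains the minimax rate for some sequence of rules and parameters if and only if $R_n(\delta,\sigma)\gtrsim n^{-at/(d(2a+t))}$.

### 4.2. Methods based on the data fidelity term

We now allow any penalty and any algorithm, but require a bound that is uniform over a class of rules, as (1.4) is. Fix $d/2<s\le a$ and $W>|\mathbb M|$; constants may now depend on $s$ and $W$. Let $\mathcal Q(n,E)$ be the set of rules with at most $n$ nodes such that
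$$E_s(Q)\le E,\qquad\sum_i|w_i|\le W.$$
For $E=C_Qn^{-\kappa}$ these are conditions (5.4) and (5.5) of [9]. Let $\mathcal Q_+(n,E)$ be the subset of rules with nonnegative weights.

Knowing $\mathcal S$ is the same as knowing $\nu$. For a class $\mathcal Q$ of rules we therefore define
$$\mathcal M(\mathcal Q,\delta):=\inf_\Phi\ \sup_{Q\in\mathcal Q}\ \sup_{u^\dagger\in K}\ \sup_{|\varepsilon_i|\le\delta}\|\Phi(\nu)-u^\dagger\|_{\mathcal X},$$
where $\Phi$ ranges over all maps $H^{-a}\to\mathcal X$. The map may depend on $F$, $K$, $\mathcal Q$, and $\delta$, but it sees the individual rule only through $\nu$.

**THEOREM 4.4.** *Let Assumptions A and B1 hold. There is $C_0$ such that, for $C_0n^{-s/d}\le E\le1$ and $\delta\in[0,1]$,*
$$\mathcal M(\mathcal Q(n,E),\delta)\asymp E^{\frac t{a+s+t}}+\delta^{\frac t{a+t+d/2}},\qquad \mathcal M(\mathcal Q_+(n,E),\delta)\asymp E^{\frac t{a+s+t}}+\delta^{\frac t{a+t}}.$$
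*Both orders are attained by (1.3).*

Up to the constant, the lower restriction on $E$ is necessary for the classes to be nonempty. This is seen by testing with the function $\psi$ from the proof of Theorem 4.1.

*Proof. Upper bounds.* By Theorem 3.5(a) and (2.4), the error of (1.3) is
$$\lesssim N^{-t}+EN^{a+s}+\delta N^{a+d/2}\omega_N(Q),\qquad N=N_\alpha\ge1.$$
In general $\omega_N(Q)\le W$, and we take $N=\min\{E^{-1/(a+s+t)},\delta^{-1/(a+t+d/2)}\}$.

For nonnegative weights and $N\ge N_0$, let $\psi=\sum_T\mu_T\chi_T$, where $\chi_T\ge0$ is a cutoff function of scale $1/N$ that equals $1$ on $T$. By Lemma 2.2,
$$\omega_N(Q)^2\le Q\psi\le I\psi+E\|\psi\|_{H^s}\lesssim N^{-d/2}(1+EN^s)\,\omega_N(Q).$$
Hence $\omega_N(Q)\lesssim N^{-d/2}$ whenever $EN^s\le1$; for $N\le N_0$ this is trivial. We take $N=\min\{E^{-1/(a+s+t)},\delta^{-1/(a+t)}\}$.

*Lower bounds.* Let $Q^0=Q_m$ be a rule from Lemma A.2 with at most $n/2$ nodes and $m\asymp n^{1/d}$. Denote its nodes and weights by $x_i$ and $w_i$. Then $E_s(Q^0)\lesssim E/C_0$, so $E_s(Q^0)\le E/2$ for large $C_0$. The term $\delta^{t/(a+t)}$ follows as in Proposition 4.2. For each of the other terms we construct two admissible configurations with exact data functions $g_0$ and $g_1=g_0+h_N$ that give the same $\nu$. By (2.7), this implies $\mathcal M\gtrsim N^{-t}$.

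First let $N=\Gamma E^{-1/(a+s+t)}$ and $Q^1=(1+qh_N)Q^0$. Then $g_0Q^1=g_1Q^0$, so exact data give the same $\nu$. From
$$Q^1-I=(1+qh_N)(Q^0-I)+qh_N$$
and (2.6) we get $E_s(Q^1)\lesssim E/C_0+N^{-a-s-t}$. Also $\|qh_N\|_{L^\infty}\lesssim N^{-t}$. So $Q^1\in\mathcal Q_+(n,E)$ if $C_0$ and $\Gamma$ are large. This gives the term $E^{t/(a+s+t)}$ for both classes.

Next let $\delta>0$ and $N=\Gamma\delta^{-1/(a+t+d/2)}$. If $N>m$, then $N^{-t}\lesssim E^{t/s}\le E^{t/(a+s+t)}$, and nothing remains to be shown. Otherwise put $z_i=w_ih_N(x_i)/\delta$. The support of $h_N$ carries weight $\lesssim N^{-d}$, so
$$\sum_i|z_i|\lesssim\delta^{-1}N^{-a-t-d/2}=\Gamma^{-a-t-d/2}.\tag{4.3}$$
For each $i$ with $z_i\ne0$ choose a new node $x_i'\in B$ near $x_i$. For large $\Gamma$, the function $f=(g_0-\delta)/g_1$ is continuous on $B$ and satisfies $|f|\lesssim1$ there. Define
$$Q^2=Q^0+\sum_iz_i\big(\mathrm{ev}_{x_i}-\mathrm{ev}_{x_i'}\big),\qquad Q^3=Q^0+\sum_iz_i\big(f(x_i)\,\mathrm{ev}_{x_i}-f(x_i')\,\mathrm{ev}_{x_i'}\big).$$
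Both rules tend to $Q^0$ in $H^{-s}$ as $x_i'\to x_i$, because $s>d/2$. By (4.3), both belong to $\mathcal Q(n,E)$ if $\Gamma$ is large and each $x_i'$ is close enough to $x_i$. Since $h_NQ^0=\delta\sum_iz_i\,\mathrm{ev}_{x_i}$, we have
$$g_1Q^3=g_0Q^2+\delta\sum_iz_i\,\mathrm{ev}_{x_i'}.$$
The left-hand side is $\nu$ for the rule $Q^3$ and exact samples of $g_1$. The right-hand side is $\nu$ for the rule $Q^2$ and samples of $g_0$ with noise $-\delta$ at the new nodes and $0$ elsewhere. This gives the term $\delta^{t/(a+t+d/2)}$. ∎

**REMARK 4.5.** In [9, Corollary 5.2] it is also assumed that $s\in\mathbb N$, $g^\dagger\in C^s$, and $t\ge s-a+d/2$. For such $s$ and $t$ the perturbations (2.5) are bounded in $C^s$. The lower bounds therefore persist under these conditions if $g_0\in C^s$, as in Example 2.1.

**REMARK 4.6.** Theorem 4.1 covers every rule for one penalty, and Theorem 4.4 covers every penalty for the worst rule. One cannot have both at once. Indeed, for $Q=Q_m$ the rule-dependent penalty $\frac12\|u\|_{\mathcal X}^2+\frac1{2\alpha}(Q-I)(F(u)^2)$ turns (1.3) into (4.1), which attains the minimax rate.

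## 5. Composite rules on the cube

We now evaluate the formula of Theorem 3.5 for classical rules. Let $\mathbb M=(0,1)^d$. Fix a rule on $[0,1]$ with nonnegative weights and of *order* $p\ge1$, meaning that it is exact for polynomials of degree less than $p$ but not for $x^p$. Let $Q^{(m)}$ be the $d$-fold tensor product of its composite version on $m$ equal intervals. This rule has $n\asymp m^d$ nodes. Constants may now depend on the basic rule.

**THEOREM 5.1.** *Under Assumptions A and B2,*
$$\inf_{\alpha>0}\mathcal E(Q^{(m)},\alpha)\asymp m^{-\frac{at}{2a+t}}+m^{-\frac{pt}{a+t+p-1/2}}+R_n(\delta,\sigma).$$

*Proof. Upper bound.* We use an expansion of Euler–Maclaurin type. The functionals $P\mapsto I(\partial^\gamma P)$, $|\gamma|<a$, form a basis of the dual of the space of polynomials of degree less than $a$. On this space we may thus write
$$Q^{(1)}-I=\sum_{|\gamma|<a}c_\gamma\,I\circ\partial^\gamma.$$
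Testing with monomials of increasing degree shows that $c_\gamma=0$ for $|\gamma|<p$. Apply the scaled identity on each of the $m^d$ cells. The remainder is a bounded functional on $H^a$ of the cell that vanishes on these polynomials. The Bramble–Hilbert lemma [5] and the Cauchy–Schwarz inequality give
$$\Big|(Q^{(m)}-I)\psi-\sum_{p\le|\gamma|<a}c_\gamma m^{-|\gamma|}I(\partial^\gamma\psi)\Big|\lesssim m^{-a}\|\psi\|_{H^a}.$$

Let $1\le N:=N_\alpha\le m$ and $1\le j=|\gamma|<a$. Then $I(\partial^\gamma\psi)$ is a boundary integral of a derivative of order $j-1$. The trace inequality $\|f\|_{L^2(\partial\mathbb M)}^2\lesssim\|f\|_{L^2}\|f\|_{H^1}$ and (2.2) give $|I(\partial^\gamma\psi)|\lesssim N^{a+j-1/2}[\psi]_\alpha$. Hence
$$[Q^{(m)}-I]_\alpha^*\lesssim N^{2a}m^{-a}+N^{a+p-1/2}m^{-p}.$$
Moreover, $\omega_N(Q^{(m)})\lesssim N^{-d/2}$ and $|w|\lesssim n^{-1/2}$. Put $N_*=m^{p/(a+t+p-1/2)}$. The upper bound follows from Theorem 3.5(a) with
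$$N=\min\big\{m^{a/(2a+t)},\ N_*,\ \delta^{-1/(a+t)},\ (n/\sigma^2)^{1/(2a+2t+d)}\big\}.$$

*Lower bound.* By Corollary 4.3, it remains to prove $\mathcal E(Q^{(m)},\alpha)\gtrsim N_*^{-t}$ for large $m$. Choose $\Theta\in C^\infty([0,\infty))$ with $\Theta(y)=y^{k+p-1}$ near $0$ and $\Theta(y)=0$ for $y\ge1/2$. Let $\psi$ be the function $y\mapsto\Theta^{(k)}(N_*y)$ of the first coordinate.

Then $\|\psi\|_{H^r}\lesssim N_*^{r-1/2}$ for $|r|\le k$. For $r=0$ and $r=k$ this is immediate. For $r=-k$ it follows from $k$ partial integrations, in which no boundary terms occur. The other cases follow by interpolation. For $\alpha_*=N_*^{-2a}$ we conclude that $\|\psi\|_{\alpha_*}\lesssim N_*^{-a-1/2}$.

Since the basic rule has order exactly $p$, Peano's remainder formula on each interval gives, with some $c\ne0$,
$$(Q^{(m)}-I)\psi=c\,m^{-p}I(\partial_1^p\psi)+O\big(m^{-p-1}\|\partial_1^{p+1}\psi\|_{L^1}\big).$$
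Here $I(\partial_1^p\psi)=-(k+p-1)!\,N_*^{p-1}$ and $\|\partial_1^{p+1}\psi\|_{L^1}\lesssim N_*^p$. As $a+t>1/2$, we have $N_*/m\to0$. For large $m$, therefore,
$$\|Q^{(m)}-I\|_{\alpha_*}^*\gtrsim m^{-p}N_*^{a+p-1/2}=N_*^{-t}.$$
The norm $\|\cdot\|_\alpha^*$ is nonincreasing in $\alpha$, so this bound holds for all $\alpha\le\alpha_*$. For $\alpha\ge\alpha_*$ we have $N_\alpha^{-t}\ge N_*^{-t}$. In both cases Theorem 3.5(b) gives the claim. ∎

**COROLLARY 5.2.** *Let Assumptions A and B2 hold, let $\delta=0$, and fix $\sigma\in(0,1]$. The estimator (1.3) with the rules $Q^{(m)}$ attains the minimax rate $n^{-t/(2a+2t+d)}$ for some sequence of parameters $\alpha_m$ if and only if $d\le2p$.*

*Proof.* Since $2a>d$, the first term in Theorem 5.1 is of smaller order than $R_n(0,\sigma)$. The second term is $O(R_n(0,\sigma))$ if and only if $p(2a+2t+d)\ge d(a+t+p-1/2)$, that is,
$$(d-2p)(a+t)\le d/2.$$
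As $d-2p$ is an integer and $a+t>d/2$, this is equivalent to $d\le2p$. ∎

Under these assumptions, equal weights on the grid $\{1/m,\dots,1\}^d$ give the minimax rate exactly for $d\le2$. The midpoint and trapezoidal rules give it exactly for $d\le4$. By contrast, equal weights on independent uniform nodes give it in every dimension, on average over the nodes. This follows from Theorem 3.5(a), because Lemma A.1 yields $\mathbb E([Q-I]_\alpha^*)^2\lesssim n^{-1}N_\alpha^{2a+d}$ in that case.

## 6. Conclusion and outlook

Under our assumptions, the slow dependence on $n$ in (1.4) comes from the fidelity term (1.2). With the quadratic penalty, the best rule achieves the fraction $a/(2a+t)$ of the minimax exponent for exact data. The loss of $d/2$ in the noise exponent has a different cause: it is unavoidable over the class of rules with signed weights, and it disappears for nonnegative weights. At a fixed Gaussian noise level, the minimax rate can be reached, but on the cube composite rules need an order that grows with the dimension.

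We have not determined the rate of the best rule for fixed non-quadratic penalties such as total variation. Operators whose range is restricted by nonlocal conditions, such as the Radon transform, are not covered by Assumption B1.

## Appendix A. Point evaluations and positive rules in Sobolev spaces

Functions on a domain are extended to $\mathbb R^d$, and functions on the torus are regarded as periodic. For noninteger $s$, $|\cdot|_{H^s}$ is the Slobodeckij seminorm. For disjoint cubes $T$ we have $\sum_T|g|_{H^s(T)}^2\lesssim\|g\|_{H^s}^2$.

**LEMMA A.1.** *Let $\alpha\in(0,1]$, $N=N_\alpha$, and $Q=\sum_iw_i\,\mathrm{ev}_{x_i}$. For all $e_i\in[-1,1]$,*
$$\Big[\sum_ie_iw_i\,\mathrm{ev}_{x_i}\Big]_\alpha^*\lesssim N^{a+d/2}\omega_N(Q).$$
*If $N\ge N_0$, there are $e_i\in\{-1,0,1\}$ with*
$$\Big\|\sum_ie_iw_i\,\mathrm{ev}_{x_i}\Big\|_\alpha^*\gtrsim N^{a+d/2}\omega_N(Q).$$
*In particular, $\|\mathrm{ev}_x\|_\alpha^*\asymp[\mathrm{ev}_x]_\alpha^*\asymp N^{a+d/2}$ for $x\in\overline{\mathbb M}$ and $N\ge N_0$.*

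*Proof.* The scaled Sobolev embedding on each cube gives
$$\sum_{T\in\mathcal T_N}\sup_T|\psi|^2\lesssim N^d\|\psi\|_{L^2}^2+N^{d-2a}\|\psi\|_{H^a}^2=N^{2a+d}[\psi]_\alpha^2.$$
The upper bound follows by the Cauchy–Schwarz inequality.

Let $N\ge N_0$. By the uniform interior cone property, each $T\in\mathcal T_N$ lies at distance $\lesssim1/N$ from a ball of radius $1/N$ contained in $\mathbb M\setminus T$. Take a cutoff function of scale $1/N$ that equals $1$ on $T$. Subtract a smooth function supported in this ball that has the same moments over $\mathbb M$ up to order $k-1$. After rescaling to the unit ball, these moments are bounded, so the correction can be taken as a bounded combination of finitely many fixed functions. We obtain functions $\vartheta_T$ that satisfy all hypotheses of Lemma 2.2 and equal $1$ on $T$.

Split $\mathcal T_N$ into boundedly many classes, within each of which the $\vartheta_T$ have disjoint supports. For one class $\mathcal T'$ we have $\sum_{T\in\mathcal T'}\mu_T^2\gtrsim\omega_N(Q)^2$. Put $\psi=\sum_{T\in\mathcal T'}\mu_T\vartheta_T$. Let $e_i=\operatorname{sign}w_i$ if $x_i$ lies in a cube of $\mathcal T'$, and $e_i=0$ otherwise. Then
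$$\sum_ie_iw_i\psi(x_i)=\sum_{T\in\mathcal T'}\mu_T^2,$$
while Lemma 2.2 gives $\|\psi\|_\alpha\lesssim N^{-a-d/2}\omega_N(Q)$. This proves the lower bound. ∎

**LEMMA A.2.** *For each $m\in\mathbb N$ there is a rule $Q_m$ with $\lesssim m^d$ nodes and positive weights such that the nodes in each $T\in\mathcal T_m$ have total weight $|T\cap\mathbb M|$, and*
$$E_s(Q_m)\lesssim m^{-s}\qquad\text{for each fixed }s\in(d/2,a],\tag{A.1}$$
$$\|g\|_{L^2}\lesssim Q_m(g^2)^{1/2}+m^{-a}\|g\|_{H^a}\qquad\text{for }g\in H^a,\tag{A.2}$$
$$|w|\lesssim m^{-d/2},\qquad\omega_N(Q_m)\lesssim N^{-d/2}\quad\text{for }1\le N\le m.\tag{A.3}$$

*Proof.* By Tchakaloff's theorem [3], every bounded set of positive measure carries a positive rule that integrates all polynomials of degree at most $k$ exactly and has at most $\binom{k+d}d$ nodes. Let $Q_m$ be the sum of such rules for the sets $T\cap\mathbb M$, $T\in\mathcal T_m$. Each weight is at most $m^{-d}$, and a cube of side $\ell\ge1/m$ carries weight $\lesssim\ell^d$. This gives (A.3).

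Let $g\in H^s$. By the Bramble–Hilbert lemma [5] and the Sobolev embedding, there is a piecewise polynomial $P$ of degree less than $s$ with $\sup_T|g-P|\lesssim m^{d/2-s}|g|_{H^s(T)}$ on each $T\in\mathcal T_m$. Consequently,
$$\|g-P\|_{L^2}+Q_m\big((g-P)^2\big)^{1/2}\lesssim m^{-s}\|g\|_{H^s}.$$
Since $k\ge2a$, we have $Q_mP=IP$ and $Q_m(P^2)=\|P\|_{L^2}^2$. The first identity gives (A.1), and the second gives (A.2). ∎
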